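# A SHORT PROOF OF THE NESTEROV–TODD PREDICTOR-CORRECTOR THEOREM FOR SELF-SCALED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nesterov and Todd on the functional proximity predictor-corrector method for conic problems with a self-scaled barrier and a strictly feasible, approximately centered starting point. We obtain all three of their lower bounds on the predictor step and their bound on the number of corrector steps, the latter rounded up to an integer, as is necessary. The proof starts from the definition of a self-scaled barrier. It uses only basic facts on self-concordance and the diagonalization of a symmetric operator. The constants are explicit, and the admissible neighborhood sizes grow from $0<\beta<1-\ln 2$ to $0<\beta<1$.

**Key words.** Conic programming, self-scaled barrier, primal-dual interior-point method, predictor-corrector method, functional proximity measure.

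**AMS subject classifications.** 90C05, 90C25, 90C51

## 1. Introduction.

Self-scaled barriers were introduced by Nesterov and Todd [NT97] as a common framework for linear, second-order cone and semidefinite programming. In [NT98] they analyzed primal-dual path-following methods in this framework. That analysis culminates in Theorem 7.1 of [NT98], which concerns a variant of a predictor-corrector scheme of Nesterov [Ne96]. For a barrier with parameter $\nu$ and fixed neighborhood sizes, the scheme reduces the duality gap by a factor $\epsilon$ in $O(\sqrt\nu\ln(1/\epsilon))$ iterations, each with a bounded number of corrector steps. Moreover, its predictor step is bounded below in terms of the distance to the boundary of the cone.

The original proof is long. It passes through symmetry relations for norms and gauges, integrated estimates of the third derivative, a parallelogram identity for the barrier, and a comparison of several proximity measures. These in turn rest on Sections 3–5 of [NT97]. One could instead work in a Euclidean Jordan algebra, as Faybusovich [Fa97] and Schmieta and Alizadeh [SA03] do for other methods. To reach an arbitrary self-scaled barrier that way, one needs the structure theory of symmetric cones [FK94, Gu96] and the classification of the barriers [HG02, HL02, Sc00].

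Our proof uses neither body of results. Differentiating the defining identity of a self-scaled barrier in the *scaling point* shows that the gradient solves a linear equation whose operator is symmetric and depends linearly on the argument. Diagonalizing this operator writes the barrier, on any two-dimensional subspace meeting the interior of the cone, as a weighted sum of logarithms. The predictor and the corrector can then be treated almost as in linear programming.

Several ingredients have a history. The operator just mentioned is multiplication in the Jordan algebra of the barrier (see [HG02, Remark 2.4] and [Sc00]), although we never need the Jordan identity. Hildebrand [Hi13, (8)] derives a resolvent formula for the gradient, equivalent to our (3.1), starting from a Jordan algebra. Using a Hessian as the inner product is the viewpoint of Renegar [Re01]. Lemma 3.2 is [NT97, Corollary 3.2(i)], and our proof of it uses the cross-positivity argument of Schneider and Vidyasagar [SV70]. From [NT98] we keep the variable $\alpha^2/(1-\alpha)$, the comparison of two Hessians in the first-order term of the predictor, and the plan of the corrector estimate. Among recent works, [Ne25] analyzes a dual predictor-corrector method with the same proximity measure, and [DTV25] extends some inequalities of [NT98] to barriers with negative curvature. Our contribution is the direct route from the definition to the theorem.

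Section 2 fixes the notation. Section 3 proves the spectral formula, and Section 4 applies it to a primal-dual pair. Section 5 estimates one predictor step and one corrector step, and Section 6 deduces the main result, Theorem 6.1. Section 7 is not needed for that theorem. It shows that the same formulas also yield the estimates of [NT98] for narrow neighborhoods.

## 2. Setting and notation.

Let $K$ be a closed convex pointed cone with nonempty interior in a finite-dimensional space $E$, and let $K^*\subset E^*$ be its dual. For a surjective linear map $A$, consider the problems

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$

A feasible triple $(x,y,s)$ has duality gap $\langle s,x\rangle$. It is *strictly feasible* if $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$.

Let $F$ be a self-concordant barrier for $K$ with $F(\tau x)=F(x)-\nu\ln\tau$, and put $F_*(s):=\sup_x\{-\langle s,x\rangle-F(x)\}$. For $x\in\operatorname{int}K$ and $h\in E$ define

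$$\|h\|_x:=\langle F''(x)h,h\rangle^{1/2},\quad \sigma_x(h):=\min\{t\ge0: tx-h\in K\},\quad |h|_x:=\max\{\sigma_x(h),\sigma_x(-h)\}.$$

For $s\in\operatorname{int}K^*$ and $u\in E^*$, define $\|u\|_s$, $\sigma_s(u)$ and $|u|_s$ likewise from $F_*$ and $K^*$.

We take the following standard facts from [NN94, Chapter 2]. The function $F$ is $C^3$, has positive definite Hessian, and tends to $+\infty$ at the boundary of $K$. We have $\nu\ge1$, and $F_*$ is a barrier of the same kind for $K^*$. Homogeneity gives

$$F''(\tau x)=\tau^{-2}F''(x),\quad F''(x)x=-F'(x),\quad F'''(x)[x]=-2F''(x),\quad \langle F'(x),x\rangle=-\nu. \tag{2.1}$$

Self-concordance gives

$$|h|_x\le\|h\|_x,\qquad\text{and}\qquad (1-\delta)\|h\|_x\le\|h\|_z\ \text{ if }\ \|z-x\|_x\le\delta<1. \tag{2.2}$$

Throughout, $F$ is assumed to be *self-scaled*: for all $w,x\in\operatorname{int}K$,

$$F''(w)x\in\operatorname{int}K^*,\qquad F_*(F''(w)x)=F(x)-2F(w)-\nu. \tag{2.3}$$

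We need two first consequences, both known from [NT97]. The first is

$$F''(w)K=K^*. \tag{2.4}$$

Indeed, $F''(w)(\operatorname{int}K)$ is an open subset of the connected set $\operatorname{int}K^*$. It is also relatively closed, because $F_*(F''(w)x)\to\infty$ as $x$ tends to a boundary point of $K$.

The second is that every pair $x\in\operatorname{int}K$, $s\in\operatorname{int}K^*$ has a *scaling point* $w\in\operatorname{int}K$, with $F''(w)x=s$. By convexity and (2.1),

$$\langle s,w\rangle-\langle F'(w),x\rangle\ \ge\ \langle s,w\rangle+F(w)-F(x)+\nu .$$

The right side has compact sublevel sets in $\operatorname{int}K$. So the left side has a minimizer $w$, at which $F''(w)x=s$. We will not need uniqueness.

## 3. A spectral formula for self-scaled barriers.

Fix any *base point* $e\in\operatorname{int}K$. Give $E$ the inner product $(h,h'):=\langle F''(e)h,h'\rangle$, and write $\|\cdot\|$ for the associated vector and operator norms. For $x\in\operatorname{int}K$ and $p\in E$ put

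$$x^{-1}:=-F''(e)^{-1}F'(x),\qquad H(x):=F''(e)^{-1}F''(x),\qquad L(p):=-\tfrac12F''(e)^{-1}F'''(e)[p].$$

The operators $H(x)$ and $L(p)$ are self-adjoint, and $L(p)$ is linear in $p$. The symmetry of $F'''$ and (2.1) give

$$L(p)q=L(q)p,\qquad L(e)=I,\qquad L(p)e=p,\qquad e^{-1}=e,\qquad \|e\|^2=(x,x^{-1})=\nu .$$

For the log-determinant barrier with $e$ the identity matrix, $x^{-1}$ is the matrix inverse and $L(p)q=(pq+qp)/2$.

**Lemma 3.1.** *For every $x\in\operatorname{int}K$,*

$$L(x)x^{-1}=e, \tag{3.1}$$

$$L(x)H(x)=L(x^{-1}). \tag{3.2}$$

*Proof.* Differentiating (2.3) in $x$ gives $F_*'(F''(e)x)=-x^{-1}$. Differentiating (2.3) in $w$, at $w=e$ and in the direction $h$, therefore gives

$$-\langle F'''(e)[h]x,\,x^{-1}\rangle=-2\langle F'(e),h\rangle .$$

This says that $(h,L(x)x^{-1})=(h,e)$ for all $h$, which is (3.1). The derivative of (3.1) in the direction $h$ is $L(h)x^{-1}-L(x)H(x)h=0$, which is (3.2). ∎

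**Lemma 3.2.** *If $p\in K$, then $L(p)\succeq0$.*

*Proof.* Let $L(p)v=\lambda v$ with $v\ne0$. Since $K$ contains no line, we can rescale $v$ so that $e-v\in\partial K$. By (2.4), a supporting functional at $e-v$ has the form $F''(e)k$ with $0\ne k\in K$. Thus $(e-v,k)=0$, $(e,k)>0$ and $(p,k)\ge0$.

The function $t\mapsto\langle F''(e+tp)(e-v),k\rangle$ is nonnegative near $0$ by (2.4), and it vanishes at $0$. Hence its derivative vanishes there:

$$0=(L(p)(e-v),k)=(p,k)-\lambda(v,k)=(p,k)-\lambda(e,k).$$

So $\lambda\ge0$. ∎

For $p\in E$, choose an orthonormal basis with $L(p)v_i=\lambda_iv_i$, and put $m_i:=(e,v_i)^2$. We call $\lambda_i$ and $m_i$ the *eigenvalues* and *weights* of $p$ at $e$. Since $L(p)e=p$,

$$\sum m_i=\nu,\qquad \sum m_i\lambda_i=(e,p),\qquad \sum m_i\lambda_i^2=\|p\|^2. \tag{3.3}$$

The vector $ae+tp$ has eigenvalues $a+t\lambda_i$, with the *same* weights.

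**Theorem 3.3.** *A vector $p$ lies in $\operatorname{int}K$ if and only if all $\lambda_i>0$, and then*

$$F(p)=F(e)-\sum m_i\ln\lambda_i. \tag{3.4}$$

*Consequently, for every $p\in E$ we have $\sigma_e(p)=\max\{0,\max_i\lambda_i\}$ and $|p|_e=\|L(p)\|$.*

*Proof.* If $p\in\operatorname{int}K$, then $p-\epsilon e\in K$ for some $\epsilon>0$, and so $L(p)\succeq\epsilon I$ by Lemma 3.2.

Conversely, let all $\lambda_i>0$ and put $z_t:=e+t(p-e)$ for $0\le t\le1$. As long as $z_t\in\operatorname{int}K$, (3.1) gives

$$\frac{d}{dt}F(z_t)=-\big(L(z_t)^{-1}e,\,(L(p)-I)e\big)=-\sum m_i\frac{\lambda_i-1}{1+t(\lambda_i-1)} .$$

Hence $F(z_t)=F(e)-\sum m_i\ln(1+t(\lambda_i-1))$. The right side is bounded on $[0,1]$, so the segment never meets $\partial K$. Setting $t=1$ gives (3.4). The last assertion follows by applying the criterion to $te\pm p$. ∎

## 4. Proximity measures in the scaled space.

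For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$ put $\mu=\mu(x,s):=\langle s,x\rangle/\nu$. The *functional* and *uniform* proximity measures are

$$\gamma_F(x,s):=F(x)+F_*(s)+\nu\ln\mu+\nu,\qquad \gamma_\infty(x,s):=\mu\,\sigma_x(-F_*'(s))-1 .$$

Let $w$ be the scaling point of $(x,s)$. From now on we take the base point

$$e:=\sqrt\mu\,w,$$

and represent $u\in E^*$ by $\bar u:=F''(w)^{-1}u\in E$. Then

$$\bar s=x,\qquad \langle u,h\rangle=\mu(\bar u,h),\qquad \|x\|^2=\nu .$$

By (2.3) and (2.4), the map $u\mapsto\bar u$ carries $K^*$ onto $K$, and $F_*(u)=F(\bar u)-2F(w)-\nu$. It follows that

$$\|u\|_s=\|\bar u\|_x,\qquad \sigma_s(u)=\sigma_x(\bar u),\qquad -\mu F_*'(s)=-\mu\overline{F'(x)}=x^{-1},$$

and therefore

$$\gamma_F(x,s)=2F(x)-2F(e),\qquad \rho:=1+\gamma_\infty(x,s)=\sigma_x(x^{-1}).$$

Put $g:=x-x^{-1}$. Since $\|x\|^2=(x,x^{-1})=\nu$, we have

$$(x,g)=0,\qquad \|g\|^2=-(x^{-1},g)=\|x^{-1}\|^2-\nu. \tag{4.1}$$

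**Lemma 4.1.** *We have*

$$\|x-e\|^2\le\gamma_F(x,s)\le\|g\|^2, \tag{4.2}$$

$$\|h\|_x^2\le\rho\|h\|^2\quad\text{for all }h\in E. \tag{4.3}$$

*Proof.* The gradient inequalities for $F$ at $e$ and at $x$ give

$$2(e,e-x)\le2F(x)-2F(e)\le2(x^{-1},e-x).$$

The left side equals $\|x-e\|^2$, because $\|x\|=\|e\|$. The right side is at most $\|x^{-1}\|^2+\|e\|^2-2\nu=\|g\|^2$.

Next, $\rho x-x^{-1}\in K$, so (3.2) and Lemma 3.2 give $L(x)H(x)\preceq\rho L(x)$. Test this on an eigenvector of $H(x)$. Since $L(x)\succ0$, we get $H(x)\preceq\rho I$, which is (4.3). ∎

## 5. The two search directions.

Let $(x,y,s)$ be strictly feasible. Given $u\in E^*$, a search direction is the solution of

$$F''(w)h_x+h_s=u,\qquad Ah_x=0,\qquad A^*h_y+h_s=0. \tag{5.1}$$

A *step of size $\alpha$* leads to $(x,y,s)-\alpha(h_x,h_y,h_s)$ and preserves the linear constraints. Since $\langle h_s,h_x\rangle=0$, the vectors $h_x$ and $\bar h_s$ are orthogonal and have sum $\bar u$. Hence the step multiplies the gap by $1-\alpha(x,\bar u)/\nu$. If the new point is strictly feasible, $\gamma_F$ changes by

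$$F(x-\alpha h_x)+F(x-\alpha\bar h_s)-2F(x)+\nu\ln\big(1-\alpha(x,\bar u)/\nu\big). \tag{5.2}$$

### 5.1. The predictor.

The *affine-scaling direction* $(p_x,p_y,p_s)$ solves (5.1) with $u=s$. A step of size $\alpha$ along it multiplies the gap by $1-\alpha$. Put

$$M:=|p_x|_x\,\|p_s\|_s .$$

**Theorem 5.1.** *Suppose that $\gamma_F(x,s)\le\delta^2$ with $0<\delta<1$, and put $C:=3\delta/(1-\delta)^3$. Then*

$$M\le\frac{\nu}{2(1-\delta)^2},\qquad M\le\sqrt\nu\,|p_x|_x\,|p_s|_s. \tag{5.3}$$

*If $0\le\alpha<1$ and $\theta:=M\alpha^2/(1-\alpha)<1$, then the step of size $\alpha$ is strictly feasible and increases $\gamma_F$ by at most $(C+1)\theta/(1-\theta)$.*

*Proof.* Write $p:=p_x$ and $q:=\bar p_s$. Then $p+q=x$, $(p,q)=0$ and $M=|p|_x\|q\|_x$. By (4.2), $\|x-e\|\le\delta$. So (2.2) gives

$$M\le\|p\|_x\|q\|_x\le\frac{\|p\|^2+\|q\|^2}{2(1-\delta)^2}=\frac{\nu}{2(1-\delta)^2}.$$

Let $\lambda_i$ and $m_i$ be the eigenvalues and weights of $p$ *at the base point $x$*. Those of $q=x-p$ are $1-\lambda_i$ and $m_i$. Thus $\|q\|_x^2=\sum m_i(1-\lambda_i)^2\le\nu|q|_x^2$, which completes the proof of (5.3).

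Put $r_i:=\lambda_i(1-\lambda_i)$ and $\xi:=\alpha^2/(1-\alpha)$. By Theorem 3.3, (2.2) and (3.3),

$$|r_i|\le M,\qquad \sum m_ir_i^2\le M^2,\qquad \sum m_ir_i=\langle F''(x)p,q\rangle .$$

We also have

$$(1-\alpha\lambda_i)\big(1-\alpha(1-\lambda_i)\big)=(1-\alpha)(1+\xi r_i).$$

The right side is positive because $\xi M=\theta<1$. The two factors on the left have sum $2-\alpha>0$, so both are positive. By Theorem 3.3 the step is strictly feasible, and the change (5.2) equals

$$-\sum m_i\ln(1+\xi r_i)\ \le\ -\xi\langle F''(x)p,q\rangle+\frac{\theta^2}{1-\theta}. \tag{5.4}$$

Here we used $-\ln(1+t)\le-t+t^2/(1+t)$ for $t>-1$.

It remains to show that $|\langle F''(x)p,q\rangle|\le CM$. We return to the base point $e$. By (3.2), $L(x)(H(x)-I)p=-L(g)p=-L(p)g$. Since $(p,q)=0$, this gives

$$\langle F''(x)p,q\rangle=\big((H(x)-I)p,q\big)=-\big(L(x)^{-1}L(p)g,\,q\big).$$

Now $\|L(x)-I\|=|x-e|_e\le\delta$, so $\|L(x)^{-1}\|\le1/(1-\delta)$. The other three factors are bounded as follows.

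- Since $|p|_x\,x\pm p\in K$, Lemma 3.2 gives $\|L(p)\|\le|p|_x\|L(x)\|\le(1+\delta)|p|_x$.
- By (3.1), $g=(I+L(x)^{-1})(x-e)$, so $\|g\|\le\delta(2-\delta)/(1-\delta)$.
- By (2.2), $\|q\|\le\|q\|_x/(1-\delta)$.

As $(1+\delta)(2-\delta)\le3$, the product of the four bounds is at most $CM$. Hence (5.4) is at most $C\theta+\theta^2/(1-\theta)\le(C+1)\theta/(1-\theta)$. ∎

### 5.2. The corrector.

The *centering direction* $(d_x,d_y,d_s)$ solves (5.1) with $u=s+\mu F'(x)$, that is, with $\bar u=g$. By (4.1), steps along it preserve the gap. The *Newton step* of [NT98] is the step along this direction of size

$$\alpha:=\frac1{\rho+\sigma},\qquad \sigma:=\max\{\sigma_x(d_x),\sigma_s(d_s)\}.$$

It is strictly feasible because $\alpha\sigma<1$. Write $\omega(\tau):=\tau-\ln(1+\tau)$, an increasing function of $\tau\ge0$.

**Theorem 5.2.** *If $\gamma_F(x,s)\ge\beta>0$, then the Newton step decreases $\gamma_F$ by at least $\omega(\bar\tau)$, where*

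$$\bar\tau:=\tfrac12\sqrt{\frac{3\beta}{1+\beta}} .$$

*Proof.* Put $G:=\|g\|^2$ and $\tau:=\sqrt{G/\rho}$. The vectors $d_x$ and $\bar d_s$ are orthogonal with sum $g$. So (4.3) and (2.2) give

$$\|d_x\|_x^2+\|\bar d_s\|_x^2\le\rho G,\qquad \sigma\le\sqrt{\rho G}=\rho\tau .$$

Let $d$ be either of these two vectors, with eigenvalues $\lambda_i\le\sigma$ and weights $m_i$ at the base point $x$. By (3.3), $\sum m_i\lambda_i=\langle F''(x)x,d\rangle=(x^{-1},d)$. For $0\le t\le\alpha$, Theorem 3.3 then gives

$$\frac{d}{dt}F(x-td)=\sum m_i\Big(\lambda_i+\frac{t\lambda_i^2}{1-t\lambda_i}\Big)\le(x^{-1},d)+\frac{t\|d\|_x^2}{1-t\sigma}.$$

Add the two inequalities, use (4.1) and (5.2), and substitute $t=\zeta/(\rho+\sigma\zeta)$. The decrease of $\gamma_F$ is at least

$$\int_0^\alpha G\Big(1-\frac{\rho t}{1-t\sigma}\Big)dt=\int_0^1\frac{\rho G(1-\zeta)}{(\rho+\sigma\zeta)^2}\,d\zeta\ \ge\ \int_0^1\frac{\tau^2(1-\zeta)}{(1+\tau\zeta)^2}\,d\zeta=\omega(\tau).$$

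Finally, (2.2) and (4.3) give $\rho=\sigma_x(x-g)\le1+\|g\|_x\le1+\rho\tau$, so $1/\rho\ge1-\tau$. Since $G\ge\beta$ by (4.2), we get $\tau^2/\beta\ge1-\tau$. Therefore

$$\tau^2(1+1/\beta)\ge\tau^2-\tau+1\ge3/4,$$

that is, $\tau\ge\bar\tau$. ∎

## 6. The functional proximity scheme.

Let $\mathcal F(\beta)$ be the set of strictly feasible points with $\gamma_F\le\beta$. The following is Algorithm 7.1 of [NT98], with the case of exact termination made explicit.

**Algorithm 6.1.** *Choose $\beta>0$, $\Delta>0$ and $(x_0,y_0,s_0)\in\mathcal F(\beta)$. For $k=0,1,\dots$, until the gap is small enough:*

1. *Compute the affine-scaling direction at $(x_k,y_k,s_k)$. If the step of size $1$ is feasible, take it and stop; the gap is then zero.*
2. *Otherwise take the largest strictly feasible step, of size $\alpha_k$, at which $\gamma_F=\beta+\Delta$.*
3. *Take Newton steps until a point of $\mathcal F(\beta)$ is reached. Call it $(x_{k+1},y_{k+1},s_{k+1})$, and let $N_k$ be the number of these steps.*

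**Theorem 6.1.** *Let $F$ be a self-scaled barrier with parameter $\nu$, and let $0<\beta<1$ and $\Delta>0$. Put*

$$\omega_2:=\frac{\Delta}{\Delta+1+3\sqrt\beta/(1-\sqrt\beta)^3},\qquad \omega_1:=2(1-\sqrt\beta)^2\,\omega_2 .$$

*Then Algorithm 6.1 is well defined. At every iteration that does not stop in Step 1 we have $0<\alpha_k<1$ and the following estimates.*

*1. The gap satisfies $\langle s_{k+1},x_{k+1}\rangle=(1-\alpha_k)\langle s_k,x_k\rangle$, where*

$$\frac{\alpha_k^2}{1-\alpha_k}\ge\frac{\omega_1}{\nu} \tag{6.1}$$

*and*

$$\frac{\alpha_k^2}{1-\alpha_k}\ge\frac{\omega_2}{|p_{x_k}|_{x_k}\,\|p_{s_k}\|_{s_k}}\ge\frac{\omega_2}{\sqrt\nu\,|p_{x_k}|_{x_k}\,|p_{s_k}|_{s_k}}. \tag{6.2}$$

*2. With $\bar\tau=\frac12\sqrt{3\beta/(1+\beta)}$,*

$$N_k\le\left\lceil\frac{\Delta}{\bar\tau-\ln(1+\bar\tau)}\right\rceil. \tag{6.3}$$

*Proof.* If the step of size $1$ is infeasible, the predictor ray meets the boundary of $K\times K^*$ at a step size less than $1$. The gap is positive there, so $\gamma_F$ tends to $+\infty$. Hence $\alpha_k$ exists and lies in $(0,1)$.

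Apply Theorem 5.1 with $\delta=\sqrt\beta$ and $\theta=M\alpha_k^2/(1-\alpha_k)$. The predictor raises $\gamma_F$ by at least $\Delta$. So either $\theta\ge1$ or $\Delta\le(C+1)\theta/(1-\theta)$. In both cases $\theta\ge\Delta/(\Delta+C+1)=\omega_2$. With (5.3), this gives (6.1) and (6.2).

Newton steps preserve the gap. By Theorem 5.2, each one taken in Step 3 lowers $\gamma_F$ by at least $\omega(\bar\tau)$. This gives (6.3). ∎

**Remark 6.1.** Theorem 7.1 of [NT98] is the case $\beta=\kappa-\ln(1+\kappa)$ with $0<\kappa<1$. Its corrector bound is printed without the ceiling. Since $N_k\ge1$ always, that form fails when $\Delta<\omega(\bar\tau)$. The argument given there proves (6.3).

The consequences drawn in [NT98] follow at once. By (6.1), $\alpha_k/(1-\alpha_k)\ge\sqrt{\omega_1/\nu}$, so every iteration divides the gap by at least $1+\sqrt{\omega_1/\nu}$. For fixed $\beta$ and $\Delta$, a gap of at most $\epsilon$ is thus reached in $O(\sqrt\nu\ln(\langle s_0,x_0\rangle/\epsilon))$ iterations.

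Next, dropping the index $k$, let $\alpha^*:=1/\max\{|p_x|_x,|p_s|_s\}$ be the largest step that is feasible in both senses along the direction. Let $\eta:=\max\{\|p_x\|_x,\|p_s\|_s\}$. If $\alpha\le0.9$, then (6.2) gives

$$\eta\alpha\ge\sqrt{\omega_2/10}\,\sqrt{\eta\alpha^*},\qquad \alpha\ge\sqrt{\omega_2/10}\;\nu^{-1/4}\alpha^* .$$

## 7. Methods that stay close to the path.

For completeness we also derive Theorems 6.4 and 6.5 of [NT98]. The computation is the familiar one for the complementarity product, as in [Fa97, SA03], and we keep the notation of Section 4. For $u\in E^*$ put

$$\|u\|_x:=\langle u,F''(x)^{-1}u\rangle^{1/2},\qquad |u|_x:=\min\{t\ge0:-tF'(x)\pm u\in K^*\}.$$

The local proximity measures are $\lambda_2:=\|s/\mu+F'(x)\|_x$ and $\lambda_\infty:=|s/\mu+F'(x)|_x$. The Hessian of $F_*$ at $-F'(x)$ is $F''(x)^{-1}$, so (2.2) gives $\lambda_\infty\le\lambda_2$. Also $s/\mu+F'(x)=F''(e)g$, so $\lambda_\infty x^{-1}+g\in K$. Hence

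$$\rho\le1/(1-\lambda_\infty)\quad\text{if }\lambda_\infty<1. \tag{7.1}$$

**Lemma 7.1.** *For $z\in\operatorname{int}K$ and $h\in E$ we have $\|F''(e)h\|_z\le\|L(z)h\|$. Moreover, $\lambda_2=\|L(x)x-e\|$.*

*Proof.* Note that $\|F''(e)h\|_z^2=(H(z)^{-1}h,h)$. The operators $L(z)$ and $H(z)$ commute, since their product is self-adjoint by (3.2).

For $k\in K$, the function $z\mapsto(z^{-1},k)$ has Hessian $-F'''(z)[k]$. It is convex by Lemma 3.2, applied with base point $z$. Its tangent inequality at $e/t$, together with (2.4), shows that $z^{-1}-2te+t^2z\in K$ for all $t>0$. Thus $L(z)H(z)\succeq2tI-t^2L(z)$. On a common eigenvector with $L(z)$-eigenvalue $\ell$, take $t=1/\ell$. This gives $H(z)\succeq L(z)^{-2}$, which proves the inequality.

Now write $L=L(x)$ and $H=H(x)$. We have $L^2He=LHx=Lx^{-1}=e$. Since $g=(L-L^{-1})e$, it follows that $H^{-1}g=L^2g$. Hence $\lambda_2=\|Lg\|=\|Lx-e\|$. ∎

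**Theorem 7.2.** *Let $(x,y,s)$ be strictly feasible.*

*(a) Let $0\le\kappa<1$ and $\mu_+:=(1-\kappa/\sqrt\nu)\mu$. Suppose that $\epsilon_+:=\|s/\mu_++F'(x)\|_x<1-\lambda_\infty$. Then the step of size $1$ along (5.1) with $u=s+\mu_+F'(x)$ is strictly feasible and has gap $\nu\mu_+$. The new value of $\lambda_2$ is at most*

$$\frac{(\lambda_2+\kappa)^2}{2(1-\lambda_\infty)(1-\kappa)} .$$

*(b) If $\lambda_2\le1/10$, then each affine-scaling step of size $0\le\alpha\le1/(10\sqrt\nu)$ is strictly feasible, and the new value of $\lambda_2$ is less than $1/6$.*

*Proof.* Both steps have the form $x_+=x-h$, $\bar s_+=x-h'$, where $(h,h')=0$ and $h+h'=f:=ax-a'x^{-1}$. In (a) we have $a=1$ and $a'=\mu_+/\mu$. In (b) we have $a=\alpha$ and $a'=0$. The gap is multiplied by $t:=1-a+a'$. By (4.3) and (2.2), the step is strictly feasible if $\rho\|f\|^2<1$.

By (3.1),

$$L(x_+)\big(\bar s_+-t\,x_+^{-1}\big)=(1-a)\big(L(x)x-e\big)+L(h)h'.$$

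Also $\|L(h)h'\|\le\|h\|\,\|h'\|\le\|f\|^2/2$. So Lemma 7.1 gives

$$\lambda_2(x_+,s_+)\le\frac{(1-a)\lambda_2+\|f\|^2/2}{t}. \tag{7.2}$$

In (a), $H(x)\preceq\rho I$ gives $\|f\|^2\le\rho\|F''(e)f\|_x^2=\rho t^2\epsilon_+^2$. Thus $\rho\|f\|^2<1$ by (7.1). Moreover, $t\epsilon_+\le\lambda_2+(1-t)\sqrt\nu=\lambda_2+\kappa$ and $t\ge1-\kappa$. Substituting these bounds and (7.1) in (7.2) proves (a).

In (b), $\|f\|^2=\alpha^2\nu\le1/100$ and $\rho\le10/9$. The step is therefore strictly feasible, and (7.2) is at most $1/10+1/180<1/6$. ∎

The bound in (a) is smaller than the bound (6.13) of [NT98]. With $\kappa=1/15$ it keeps $\lambda_2\le1/10$, and with $\kappa=0$ it returns from $\lambda_2\le1/6$ to $\lambda_2\le1/10$. Together with (b), this gives the $O(\sqrt\nu\ln(1/\epsilon))$ estimates for the three methods in Section 6 of [NT98], started with $\lambda_2\le1/10$.

## REFERENCES

[DTV25] J. Dahl, L. Tunçel, and L. Vandenberghe, New Complexity Bounds for Primal-Dual Interior-Point Algorithms in Conic Optimization, arXiv:2509.10263 (2025).

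[FK94] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[Fa97] L. Faybusovich, Linear Systems in Jordan Algebras and Primal-Dual Interior-Point Algorithms, *J. Comput. Appl. Math.* 86 (1997), pp. 149–175.

[Gu96] O. Güler, Barrier Functions in Interior-Point Methods, *Math. Oper. Res.* 21 (1996), pp. 860–885.

[HG02] R. A. Hauser and O. Güler, Self-Scaled Barrier Functions on Symmetric Cones and Their Classification, *Found. Comput. Math.* 2 (2002), pp. 121–143; arXiv:math/0103196.

[HL02] R. A. Hauser and Y. Lim, Self-Scaled Barriers for Irreducible Symmetric Cones, *SIAM J. Optim.* 12 (2002), pp. 715–723.

[Hi13] R. Hildebrand, Hessian Potentials with Parallel Derivatives, arXiv:1303.7366 (2013).

[Ne96] Yu. E. Nesterov, Long-Step Strategies in Interior-Point Primal-Dual Methods, *Math. Programming* 76 (1996), pp. 47–94.

[Ne25] Yu. E. Nesterov, Asymmetric Long-Step Primal-Dual Interior-Point Methods with Dual Centering, arXiv:2503.10155 (2025).

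[NN94] Yu. E. Nesterov and A. S. Nemirovskii, *Interior Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[NT97] Yu. E. Nesterov and M. J. Todd, Self-Scaled Barriers and Interior-Point Methods for Convex Programming, *Math. Oper. Res.* 22 (1997), pp. 1–42.

[NT98] Yu. E. Nesterov and M. J. Todd, Primal-Dual Interior-Point Methods for Self-Scaled Cones, *SIAM J. Optim.* 8 (1998), pp. 324–364.

[Re01] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[Sc00] S. H. Schmieta, Complete Classification of Self-Scaled Barrier Functions, technical report, Columbia University, 2000.

[SA03] S. H. Schmieta and F. Alizadeh, Extension of Primal-Dual Interior Point Algorithms to Symmetric Cones, *Math. Programming* 96 (2003), pp. 409–438.

[SV70] H. Schneider and M. Vidyasagar, Cross-Positive Matrices, *SIAM J. Numer. Anal.* 7 (1970), pp. 508–519.
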